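\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\MSE}{MSE}

\title{A counting proof of the multiple-time-step variational principle\\ for the committor and the transition rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorpaiboon, Weare, and Dinner introduced a loss function on trajectory segments that, for reversible dynamics and at every lag time, has the committor as its minimizer and the transition rate as its minimum. They obtained it from a finite-lag rate formula that does not require reversibility. We give a short, self-contained proof of both results. The idea is to count each transition at the moment it ends, instead of spreading it along a reaction coordinate. Of the transitions that end in a time window, at most one began before the window. The rate formula is this count plus two terms whose means cancel, and the variational principle follows from the same count on expanding the squares in the loss. The calculation also gives the exact value of the loss for irreversible dynamics. We recover the bounds based on two lag times, and we show with a four-state chain that these auxiliary bounds need a positivity assumption in discrete time.
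\end{abstract}

\section{Introduction}

Two basic descriptors of a reaction between states $A$ and $B$ are the committor $q(x)$, which is the chance of reaching $B$ before $A$ when starting at $x$, and the transition rate $\Phi$, which is the number of passages from $A$ to $B$ per unit time. Transition path theory relates the two \cite{EVE,MSV}, and the relation underlies many methods for learning kinetics from simulations (see Ref.~\cite{WD} for a review).

For a stationary Markov chain $X_t$ that obeys detailed balance, the relation is the Dirichlet principle. If the lag time $\tau$ is one time step, then
\begin{equation}\label{eq:dirichlet}
  \Phi=\min_u \frac{1}{2\tau}\E\bigl[(u(X_\tau)-u(X_0))^2\bigr],
\end{equation}
where $u=0$ on $A$ and $u=1$ on $B$, and the minimizer is $q$ \cite{BK,Roux}. At longer lag times \eqref{eq:dirichlet} generally fails, because it overlooks visits to $A$ and $B$ between times $0$ and $\tau$.

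Several authors have taken these visits into account. Krivov obtained lag-independent statistics along the committor by using segments of transition paths \cite{Krivov}. Strahan et al.\ worked with committor equations for trajectories stopped in $A\cup B$ and gave a rate formula that sums over all steps of a segment \cite{Strahan}. For overdamped Langevin dynamics, Li et al.\ turned the stopped equation into a quadratic minimization problem \cite{Li}; the Euler--Lagrange argument that identifies its minimizer is also given in Ref.~\cite{PSL}. Lorpaiboon, Weare, and Dinner \cite{LWD} established the theorem that concerns us here. It has two parts: a rate formula, valid without detailed balance, in which the committors appear only at the ends of a segment, and a loss function that under detailed balance has minimizer $q$ and minimum $\Phi$ at every lag time.

To our knowledge, theirs is the only derivation of the complete statement. It writes the number of transitions as a double sum over starting and ending times and inserts a third sum over the increments of a reaction coordinate. The sums are interchanged, passed to a long-time limit, split into four cases, and telescoped. The reaction coordinate is then set equal to $q$, and the resulting cubic expression is added to its time reversal to make it quadratic. A separate perturbation expansion shows that $q$ is the minimizer.

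Here we replace this chain of steps by one count, from which each part of the theorem follows directly. The ingredients are familiar. Registering a transition when a trajectory that was last in $A$ arrives in $B$ is standard in rate calculations \cite{vanErp,VEV}, and the stopped equations and the associated quadratic form are those of Refs.~\cite{Strahan,Li}. Our contribution is the observation that the count, taken over a finite window, is all that has to be added to the stopped equations. We prove both ingredients below, so that the main theorem rests only on the Markov property and the ergodic theorem.

Section~\ref{sec:committor} contains the stopped equations, Section~\ref{sec:rate} the count and the rate formula, and Section~\ref{sec:loss} the variational principle. Section~\ref{sec:mse} deduces the properties of the estimators that use two lag times, and Section~\ref{sec:results} works out an example. We compare the two proofs in Section~\ref{sec:discussion} and relax an integrability assumption in Appendix~\ref{sec:integrability}.

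\section{Methods}

We prove the following statements of Ref.~\cite{LWD}. The first two make up its main theorem.
\begin{itemize}
  \item For every lag time and reaction coordinate, with or without detailed balance, the transition rate is given by \eqref{eq:rate}.
  \item Under detailed balance, the loss \eqref{eq:loss} satisfies \eqref{eq:variational} for every lag time and trial function. Its minimum is $\Phi$, and $q$ is its only minimizer.
  \item The excess of the loss over $\Phi$ determines the mean squared error through \eqref{eq:limit}. Under the spectral assumption of Ref.~\cite{LWD}, the estimators that use two lag times obey \eqref{eq:bounds}.
\end{itemize}

We take the time step as the unit of time. Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic Markov chain on a general state space, with stationary distribution $\pi$. Let $A$ and $B$ be disjoint sets with $\pi(A\cup B)>0$, and let $D$ be the complement of $A\cup B$. By ergodicity, the times
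\[
  S_t=\min\{s\ge t: X_s\notin D\},\qquad \bar S_t=\max\{s\le t: X_s\notin D\}
\]
are finite. Here and below, statements hold up to null sets. We abbreviate $v(X_t)$ to $v_t$, and we take all functions of the state to be in $L^2(\pi)$ until Appendix~\ref{sec:integrability}.

Fix an integer lag time $\tau\ge1$. Reading the window $X_{[0,\tau]}=(X_0,\dots,X_\tau)$ from left to right, write down the letter $A$ or $B$ each time the chain is in that set. We describe the resulting word by four indicators:
\begin{align*}
  d&=\1_D(X_{\tau\wedge S_0})=\1_D(X_{0\vee\bar S_\tau}) && \text{(the word is empty)},\\
  b&=\1_B(X_{\tau\wedge S_0}) && \text{(it begins with $B$)},\\
  \bar a&=\1_A(X_{0\vee\bar S_\tau}) && \text{(it ends with $A$)},\\
  \bar b&=\1_B(X_{0\vee\bar S_\tau}) && \text{(it ends with $B$)},
\end{align*}
where $\wedge$ and $\vee$ denote minimum and maximum. A transition path from $A$ to $B$ corresponds to a pair of consecutive letters $AB$. Let $N_{AB}=N_{AB}(X_{[0,\tau]})$ be the number of these pairs, and define $N_{BA}$ likewise. Since the two kinds of pair alternate,
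\begin{equation}\label{eq:alternate}
  N_{AB}-N_{BA}=\bar b-b.
\end{equation}

\subsection{Committor}\label{sec:committor}

The forward and backward committors are
\[
  q(x)=\E[\1_B(X_{S_t})\mid X_t=x],\qquad \bar q(x)=\E[\1_A(X_{\bar S_t})\mid X_t=x].
\]
We also write $p=1-\bar q$ for the probability of having last been in $B$. Under detailed balance the chain has the same law as its time reversal, so $p=q$.

The first visit to $A\cup B$ from time $0$ onward falls either in the window or after it, and similarly for the last visit up to time $\tau$. Thus
\[
  \1_B(X_{S_0})=b+d\,\1_B(X_{S_\tau}),\qquad \1_A(X_{\bar S_\tau})=\bar a+d\,\1_A(X_{\bar S_0}).
\]
By the Markov property, conditioning on the window replaces $\1_B(X_{S_\tau})$ by $q_\tau$ and $\1_A(X_{\bar S_0})$ by $\bar q_0$. The tower property then gives the stopped equations
\begin{equation}\label{eq:stopped}
  \E[b+d\,q_\tau\mid X_0]=q_0,\qquad
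  \E[\bar a+d\,\bar q_0\mid X_\tau]=\bar q_\tau,\qquad
  \E[\bar b+d\,p_0\mid X_\tau]=p_\tau.
\end{equation}
The third is one minus the second, because $d+\bar a+\bar b=1$.

\subsection{Transition rate}\label{sec:rate}

The transition rate is $\Phi=\lim_{T\to\infty}N_{AB}(X_{[-T,T]})/(2T)$. The first part of the theorem (Eqs.~12 and 13 of Ref.~\cite{LWD}) states that, for any reaction coordinate $\xi$ with $\xi=0$ on $A$ and $\xi=1$ on $B$,
\begin{equation}\label{eq:rate}
  \Phi=\frac1\tau\E[f],\qquad
  f=d\,\bar q_0q_\tau(\xi_\tau-\xi_0)+b\,\bar q_0(1-\xi_0)+\bar a\,q_\tau\xi_\tau+N_{AB}.
\end{equation}

To prove it, let $e_t=\1_A(X_{\bar S_{t-1}})\1_B(X_t)$ indicate that a transition path from $A$ to $B$ ends at time $t$. Of the paths that end at times $1,\dots,\tau$, exactly $N_{AB}$ begin in the window. At most one begins earlier, and it exists precisely when $X_{\bar S_0}\in A$ and $b=1$. (Together these two conditions force $X_0\in D$.) Therefore
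\begin{equation}\label{eq:count}
  \sum_{t=1}^{\tau}e_t=N_{AB}+\1_A(X_{\bar S_0})\,b.
\end{equation}
The same count on $[-T,T]$ shows that $N_{AB}(X_{[-T,T]})$ is within one of $\sum_{-T<t\le T}e_t$, so $\Phi=\E[e_0]$ by the ergodic theorem. Taking the mean of \eqref{eq:count}, with the last term conditioned on the window, we obtain
\begin{equation}\label{eq:mean}
  \tau\Phi=\E[N_{AB}+\bar q_0b].
\end{equation}

Now collect the terms of $f$ that contain $\xi_\tau$ and those that contain $\xi_0$:
\[
  f=(N_{AB}+\bar q_0b)+q_\tau\xi_\tau\,(\bar a+d\,\bar q_0)-\bar q_0\xi_0\,(b+d\,q_\tau).
\]
By \eqref{eq:stopped}, each of the last two products has mean $\int\bar q\,q\,\xi\,\mathrm d\pi$. These means cancel, and \eqref{eq:mean} gives \eqref{eq:rate}. \hfill$\square$

\subsection{Variational loss function}\label{sec:loss}

For a trial function $u$, which need not satisfy any boundary condition, the loss of Ref.~\cite{LWD} (Eqs.~17 and 19 there) is
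\begin{equation}\label{eq:loss}
\begin{split}
  \tilde L_\tau(u)&=\frac1\tau\E[g(u)],\\
  2g(u)&=d\,(u_\tau-u_0)^2+(1-d)\bigl[(b-u_0)^2+(u_\tau-\bar b)^2\bigr]+N_{AB}+N_{BA}.
\end{split}
\end{equation}
The second part of the theorem states that, under detailed balance and with $\eta=u-q$,
\begin{equation}\label{eq:variational}
  \tilde L_\tau(u)=\Phi+\frac1\tau\E[r(\eta)],\qquad
  2r(\eta)=d\,(\eta_\tau-\eta_0)^2+(1-d)(\eta_0^2+\eta_\tau^2).
\end{equation}
This is Eq.~24 of Ref.~\cite{LWD}, with its two terms of mean zero dropped and its five squares collected. In particular $\tilde L_\tau(u)\ge\Phi$, and we will see that equality holds if and only if $u=q$.

To prove it, introduce the bilinear form
\[
  Q(v,w)=\E[v_0w_0]-\E[d\,v_0w_\tau].
\]
Stationarity and the first and third equations in \eqref{eq:stopped} give, for any $v$,
\begin{equation}\label{eq:weak}
  \E[r(v)]=Q(v,v),\qquad \E[v_0b]=Q(v,q),\qquad \E[\bar b\,v_\tau]=Q(p,v).
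\end{equation}
Expand the last two squares in \eqref{eq:loss}, noting that $(1-d)b=b$ and $(1-d)\bar b=\bar b$. By \eqref{eq:alternate}, the terms of $g(u)$ that do not contain $u$ add up to $N_{AB}+b$. Writing this $b$ as $p_0b+\bar q_0b$, we have
\[
  g(u)=r(u)-u_0b-\bar b\,u_\tau+p_0b+(N_{AB}+\bar q_0b).
\]
Equations \eqref{eq:weak} and \eqref{eq:mean} supply the mean of each term:
\begin{equation}\label{eq:general}
\begin{split}
  \tau\tilde L_\tau(u)&=Q(u,u)-Q(u,q)-Q(p,u)+Q(p,q)+\tau\Phi\\
  &=Q(u-p,\,u-q)+\tau\Phi.
\end{split}
\end{equation}
Under detailed balance $p=q$, and this is \eqref{eq:variational}.

Finally, suppose that $\E[r(\eta)]=0$. Then $\eta_0=d\,\eta_\tau$, and by stationarity the same relation holds on every window $[k\tau,(k+1)\tau]$. A trajectory with $\eta_0\ne0$ must therefore stay in $D$ forever. This event has probability zero, so $\eta=0$. \hfill$\square$

\subsection{Mean squared error and estimators with two lag times}\label{sec:mse}

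The main theorem is now proved, and we turn to its consequences under detailed balance. With $\MSE(u)=\E[\eta_0^2]$ and $c_\tau=\E[d\,\eta_0\eta_\tau]$, \eqref{eq:variational} reads
\begin{equation}\label{eq:excess}
  \tau\bigl(\tilde L_\tau(u)-\Phi\bigr)=\MSE(u)-c_\tau.
\end{equation}
The Cauchy--Schwarz inequality gives $c_\tau^2\le\E[\1_{\{S_0>\tau\}}\eta_0^2]\MSE(u)$, which tends to zero by dominated convergence. Hence
\begin{equation}\label{eq:limit}
  \lim_{\tau\to\infty}\tau\bigl(\tilde L_\tau(u)-\Phi\bigr)=\MSE(u).
\end{equation}

For $1\le\tau_1<\tau_2$, substituting \eqref{eq:excess} into the two estimators of Ref.~\cite{LWD} yields
\begin{align}
  \tilde L_{\tau_1,\tau_2}(u)
  &:=\frac{\tau_2\tilde L_{\tau_2}(u)-\tau_1\tilde L_{\tau_1}(u)}{\tau_2-\tau_1}
  =\Phi+\frac{c_{\tau_1}-c_{\tau_2}}{\tau_2-\tau_1},\label{eq:tworate}\\
  \MSE_{\tau_1,\tau_2}(u)
  &:=\frac{\tilde L_{\tau_1}(u)-\tilde L_{\tau_2}(u)}{1/\tau_1-1/\tau_2}
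  =\MSE(u)-\frac{\tau_2c_{\tau_1}-\tau_1c_{\tau_2}}{\tau_2-\tau_1}.\label{eq:twomse}
\end{align}
Let $Kv(x)=\1_D(x)\,\E[\1_D(X_1)v_1\mid X_0=x]$. This operator is a contraction on $L^2(\pi)$, it is self-adjoint by detailed balance, and $c_\tau=\langle\eta,K^\tau\eta\rangle$ by the Markov property. We claim that, whenever $K^{\tau_1}$ is positive semidefinite,
\begin{equation}\label{eq:bounds}
  \tilde L_{\tau_1,\tau_2}(u)\ge\Phi,\qquad \MSE_{\tau_1,\tau_2}(u)\le\MSE(u).
\end{equation}
Indeed, the positive square root $R$ of $K^{\tau_1}$ commutes with $K$, so
\[
  |c_{\tau_2}|=|\langle R\eta,K^{\tau_2-\tau_1}R\eta\rangle|\le\|R\eta\|^2=c_{\tau_1}.
\]
The last fractions in \eqref{eq:tworate} and \eqref{eq:twomse} are therefore nonnegative. \hfill$\square$

\medskip
Ref.~\cite{LWD} derives \eqref{eq:bounds} from an expansion of $K^\tau$ with eigenvalues $e^{-\tau/\sigma_k}$, which presupposes that $K$ is positive semidefinite. Our hypothesis covers that case, and it holds for every reversible chain when $\tau_1$ is even.

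\section{Results}\label{sec:results}

A small chain lets us check \eqref{eq:variational} by hand and shows that the hypothesis of \eqref{eq:bounds} cannot be dropped. Consider the walk on $\{0,1,2,3\}$ that proposes a step left or right with probability $1/2$ each and stays put if the step would leave the set. It is reversible with uniform $\pi$. For $A=\{0\}$ and $B=\{3\}$ we have $q(x)=x/3$ and $\Phi=\E[\bar q_0\1_B(X_1)]=1/24$.

Take $u=(0,\frac12,\frac12,1)$. Then $\eta=(0,\frac16,-\frac16,0)$, $K\eta=-\eta/2$, and $\MSE(u)=1/72$, so \eqref{eq:excess} gives
\[
  \tilde L_\tau(u)=\frac1{24}+\frac{1-(-1/2)^\tau}{72\,\tau},\qquad
  \tilde L_1(u)=\frac1{16},\qquad \tilde L_2(u)=\frac3{64}.
\]
To confirm the last value from \eqref{eq:loss}, list the sixteen equally likely windows. We find $2g=1/4$ for $001$, $012$, $100$, and $123$; $2g=1/2$ for $101$; and $2g=0$ for $000$, $010$, and $121$. The other eight windows are mirror images of these. Thus $\E[g]=3/32$, as predicted.

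Both losses exceed $\Phi$, in agreement with the main theorem. On the other hand,
\[
  \tilde L_{1,2}(u)=\frac1{32}<\Phi,\qquad \MSE_{1,2}(u)=\frac1{32}>\MSE(u).
\]
A negative eigenvalue of $K$ can thus reverse both inequalities in \eqref{eq:bounds} when the shorter lag time is odd.

\section{Discussion \& Conclusions}\label{sec:discussion}

The derivation in Ref.~\cite{LWD} shares each transition among all the time steps that it occupies. It must then follow every way in which a transition path can overlap a window. When the whole transition is assigned to its last step, only the single boundary term in \eqref{eq:count} remains, and there are no sums to interchange. The variational principle no longer depends on \eqref{eq:rate}, so it needs neither a reaction coordinate nor a symmetrization in time. The minimum and the minimizer are read from the same identity \eqref{eq:general}. The Dirichlet principle \eqref{eq:dirichlet} is not an input; it follows as the case $\tau=1$.

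Detailed balance was used in the main theorem only to set $p=q$ in \eqref{eq:general}, and that identity holds for any stationary ergodic chain. It shows that $\tilde L_\tau(q)=\tilde L_\tau(p)=\Phi$ at every lag time even for irreversible dynamics, which extends a known property of the Dirichlet form \cite{GL,WD}. It also gives
\[
  \tilde L_\tau\Bigl(\frac{p+q}{2}\Bigr)=\Phi-\frac{1}{4\tau}\E[r(q-p)].
\]
(The same average of the two committors appears in the irreversible Dirichlet principle of Gaudilli\`ere and Landim \cite{GL}.) By the last paragraph of Section~\ref{sec:loss}, the subtracted term is positive unless $p=q$. The bound $\tilde L_\tau(u)\ge\Phi$ therefore holds for all $u$ if and only if $\bar q=1-q$.

\appendix

\section{Functions that are not square integrable}\label{sec:integrability}

Ref.~\cite{LWD} does not specify a function space, so we note that our restriction to $L^2(\pi)$ in the main theorem can be removed by truncation. Let $v^M$ denote a measurable real function $v$ clipped to $[-M,M]$, with $M\ge1$.

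Replacing $\xi$ by $\xi^M$ does not increase the absolute value of any of the four terms of $f$ in \eqref{eq:rate}. By dominated convergence, \eqref{eq:rate} holds whenever those terms are integrable.

Equation \eqref{eq:variational} holds for every measurable real $u$, as an identity in $[0,\infty]$. The inequality $(x+y)^2\le2x^2+2y^2$ and the fact that clipping shrinks differences give
\[
  r(\eta^M)\le r(\eta),\qquad g(q+\eta^M)\le2g(q)+2r(\eta),\qquad r(\eta)\le2g(q)+2g(u),
\]
and $g(q)$ is bounded. If $\E[r(\eta)]$ is finite, the first two bounds let us pass to the limit $M\to\infty$ in \eqref{eq:variational} for $q+\eta^M$. Otherwise the third shows that both sides are infinite. The proof that the minimizer is unique did not use integrability.

\end{document}
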